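# A Short Proof of the Lower Bound for Local Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Schechtman and Shraibman showed that for $n^{-1/3}\le\varepsilon\le 1/14$ there are $n+1$ Euclidean points with the following property. Any map into $\mathbb R^k$ that preserves the two nearest neighbors of each point, and the distances to them up to a factor $1+\varepsilon$, requires $k=\Omega(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)})$. We give a short, self-contained proof of this theorem and of the rank bound behind it, in their full ranges and with explicit constants. The proof compares two consecutive moments of the inner products by means of one scalar inequality.

**Keywords** Dimension reduction · Nearest neighbors · Spherical codes · Welch bound

## 1 Introduction

Let $x_0,\dots,x_n$ be points in a Euclidean space, with all distances different. We look for points $y_0,\dots,y_n\in\mathbb R^k$, with $k$ small, that reproduce up to a factor $1+\varepsilon$ the distance from each $x_i$ to its $m$ nearest neighbors. In the strong version of the problem, the neighbors must also remain the nearest ones after the embedding. In the weak version, the other distances are unrestricted.

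By the Johnson–Lindenstrauss lemma [6], dimension $O(\varepsilon^{-2}\log n)$ suffices to preserve all the distances. Alon [2] showed that this is optimal up to a factor $\log(1/\varepsilon)$, and Larsen and Nelson [8] removed that factor, in both cases for $\varepsilon$ not too small. Abraham, Bartal and Neiman [1] asked whether fewer dimensions suffice when only near neighbors matter.

Schechtman and Shraibman [10] answered in the negative. Their main result [10, Theorem 8] is that the strong version with $m=2$ may require $k=\Omega(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)})$ whenever $n^{-1/3}\le\varepsilon\le1/14$. Its difficulty lies in a rank bound [10, Theorem 1] for positive semidefinite matrices whose off-diagonal entries are bounded from above only. Jain and Tu [5] recently obtained a sharp bound for a different problem, in which the distances to be preserved are the edges of a specially constructed graph of maximum degree three.

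The purpose of this note is to simplify the proof of these two theorems of [10]. They appear below as Theorem 6 and Theorem 1. Let $M_p$ be the average $p$th power of the inner products of $n$ unit vectors. If all inner products of distinct vectors lie in $[-\delta,\delta]$, then $M_{2r}\le\delta^{2r}+1/n$, and Welch's lower bound on $M_{2r}$ forces a large dimension. With an upper bound only, large negative inner products spoil this estimate. We average $t^{2r}(t+\delta)$ in place of $t^{2r}$. This polynomial is nonpositive where the inner products are too negative, and its average is still at least $\delta M_{2r}$. Nothing else is needed to pass from the two-sided problem to the one-sided one.

Section 2 proves the rank bound, including Welch's inequality, and Sect. 3 deduces the main theorem. For completeness, Sect. 4 treats the weak version for a fixed small $\varepsilon$. There we only adjust the example of [10], so that two neighbors suffice in place of three. Section 5 gives an application to codes. Logarithms are natural.

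The ingredients are classical. The lower bound on even moments is due to Welch [12], and Sidel'nikov [11] used moment inequalities of this kind to bound spherical codes. Averaging a polynomial over all pairs is the basis of the linear programming method [4, 7]. The idea of controlling the negative entries by an odd moment is already in [10], and odd powers also appear in the work of Linial and Loyfer [9] on binary codes. Our contribution is the shortcut (2) below and the resulting proof without cases.

## 2 A Rank Bound from Two Consecutive Moments

The following is Theorem 1 of [10], with an explicit constant.

**Theorem 1** *Let $n^{-1/3}\le\varepsilon\le1/4$. If a real symmetric positive semidefinite $n\times n$ matrix $A$ has all diagonal entries at least $1/2$ and all other entries at most $\varepsilon$, then*
$$\operatorname{rank}(A)\ge\frac{\log n}{160\,\varepsilon^2\log(1/\varepsilon)}.$$

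We first prove it for unit vectors.

**Theorem 2** *Let $n^{-1/3}\le\delta\le1/2$. If $v_1,\dots,v_n\in\mathbb R^d$ are unit vectors with $\langle v_i,v_j\rangle\le\delta$ for all $i\ne j$, then*
$$d\ge\frac{\log n}{40\,\delta^2\log(1/\delta)}.$$

*Remark 3* Theorem 2 is a bound on spherical codes. For fixed $\delta$ and $d\to\infty$, Kabatiansky and Levenshtein [7] obtained much better constants using Gegenbauer polynomials. The restriction $\delta\ge n^{-1/3}$ cannot be relaxed to $\delta\ge n^{-1/2}$, which is the range in Alon's two-sided theorem. Indeed, for infinitely many $d$ there are codes in $\mathbb R^d$ with $n=\Theta(d^{4/3})$ and $\delta=\Theta(d^{-2/3})$; see [3, Remark 4].

For unit vectors $v_1,\dots,v_n\in\mathbb R^d$ and an integer $p\ge1$, put
$$M_p=\frac1{n^2}\sum_{i,j=1}^n\langle v_i,v_j\rangle^p.$$
We use one classical lemma, whose second assertion is Welch's inequality [12].

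**Lemma 4** *We have $M_p\ge0$ for all $p\ge1$. For all $r\ge1$ we have $M_{2r}\ge1/D$, where $D$ is the number of monomials of degree $r$ in $d$ variables.*

*Proof* Write $v_i(1),\dots,v_i(d)$ for the coordinates of $v_i$. For a word $w=w_1\dots w_p$ in the alphabet $\{1,\dots,d\}$, let $\mu(w)=\frac1n\sum_i v_i(w_1)\cdots v_i(w_p)$. Multiplying out gives
$$M_p=\sum_{w}\mu(w)^2\ge0, \tag{1}$$
where the sum is over all words of length $p$.

Group the words of length $r$ into $D$ classes, two words being in the same class if one is a rearrangement of the other. If $u,u'$ are in the same class, their concatenations satisfy $\mu(uu')=\mu(uu)=\mu(u'u')$. Keep only these words $uu'$ in (1), and apply the Cauchy–Schwarz inequality over the classes $C$:
$$M_{2r}\ge\sum_C\Big(\sum_{u\in C}\mu(uu)\Big)^2\ge\frac1D\Big(\sum_u\mu(uu)\Big)^2=\frac1D\Big(\frac1n\sum_i\|v_i\|^{2r}\Big)^2=\frac1D.\qquad\square$$

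*Proof of Theorem 2* Let $r$ be the largest integer with $\delta^{2r+1}\ge1/n$. Then $r\ge1$ and $n<\delta^{-(2r+3)}\le\delta^{-5r}$, so it is enough to show that $d\ge r/(8\delta^2)$.

Observe that
$$t^{2r}(t+\delta)\le2\delta^{2r+1}\qquad\text{for all }t\le\delta. \tag{2}$$
This is clear for $|t|\le\delta$, and for $t<-\delta$ the left side is negative. At $t=1$ the left side is at most $2$. Average over $t=\langle v_i,v_j\rangle$, noting that a fraction $1/n$ of the pairs have $i=j$. By Lemma 4,
$$\frac{\delta}{D}\le M_{2r+1}+\delta M_{2r}\le2\delta^{2r+1}+\frac2n\le4\delta^{2r+1}.$$
Thus $D\delta^{2r}\ge1/4$.

Put $s=2\delta^2\le1/2$. Since $D$ is the coefficient of $z^r$ in $(1+z+z^2+\cdots)^d$,
$$2^{r/2}\le1+\frac{2^r}{4}\le1+Ds^r\le(1-s)^{-d}\le4^{sd}.$$
The first step is the arithmetic-geometric mean inequality. The last uses $4^{-s}\le1-s$, which holds on $[0,1/2]$ by convexity. Comparing exponents gives $d\ge r/(4s)=r/(8\delta^2)$. $\square$

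*Proof of Theorem 1* The matrix $A$ is the Gram matrix of $n$ vectors in dimension $\operatorname{rank}(A)$, each of squared norm at least $1/2$. After normalization, their pairwise inner products are at most $2\varepsilon$. Apply Theorem 2 with $\delta=2\varepsilon$. $\square$

*Remark 5* The proof in [10] takes an odd entrywise power of a suitable principal submatrix and treats polynomially small $\delta$ separately. It bounds the squares of the large negative entries by using Schur's product theorem for the entrywise cube. It then combines a trace inequality with an estimate for the rank of entrywise powers. In effect it compares $M_{2r}$ with $M_{3r}$.

Comparing with $M_{2r+1}$ instead reduces the treatment of the negative entries to (2), and removes the submatrix, the parity condition and the separate case. The two rank estimates together amount to Welch's inequality. Here that inequality and the required positivity are both read off the single identity (1).

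## 3 Embeddings That Keep the Nearest Neighbors

We now prove the main theorem, which is Theorem 8 of [10]. As there, the example is a slightly perturbed orthonormal basis together with the origin. Let $x_{i^*}$ and $x_{i^{**}}$ denote the nearest and the second nearest point to $x_i$.

**Theorem 6** *Let $n^{-1/3}\le\varepsilon\le1/14$. There are points $0=x_0,x_1,\dots,x_n\in\mathbb R^n$, with all distances different, for which the following holds. Suppose that $y_0,\dots,y_n\in\mathbb R^k$ satisfy, for every $i$,*
$$(1+\varepsilon)^{-1}\|x_i-x_j\|\le\|y_i-y_j\|\le(1+\varepsilon)\|x_i-x_j\|\qquad\text{for }j\in\{i^*,i^{**}\},$$
*and*
$$\|y_i-y_{i^{**}}\|\le\|y_i-y_j\|\qquad\text{for }j\notin\{i,i^*\}.$$
*Then*
$$k\ge\frac{\log n}{1960\,\varepsilon^2\log(1/\varepsilon)}.$$

*Proof* Let $e_1,\dots,e_n$ be the standard basis, and set $x_i=\sqrt{1+\varepsilon2^{-i}}\,e_i$ for $i\ge1$. The squared distances are the numbers $1+\varepsilon2^{-i}<2$ and, for $1\le i<j\le n$, the numbers $2+\varepsilon(2^{-i}+2^{-j})$. They are all different. For $i\ge1$ we have $i^*=0$ and $\|x_i-x_{i^{**}}\|\ge\sqrt2$.

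Translate so that $y_0=0$. For distinct $i,j\ge1$, the assumptions give
$$(1+\varepsilon)^{-2}\le\|y_i\|^2\le(1+\varepsilon)^3,\qquad\|y_i-y_j\|^2\ge\|y_i-y_{i^{**}}\|^2\ge2(1+\varepsilon)^{-2}.$$
Hence $\langle y_i,y_j\rangle\le(1+\varepsilon)^3-(1+\varepsilon)^{-2}$, and so
$$\frac{\langle y_i,y_j\rangle}{\|y_i\|\,\|y_j\|}\le(1+\varepsilon)^5-1\le5\varepsilon+26\varepsilon^2\le7\varepsilon.$$
Since $n^{-1/3}\le7\varepsilon\le1/2$, Theorem 2 applies to the vectors $y_i/\|y_i\|$, $1\le i\le n$, with $\delta=7\varepsilon$. $\square$

## 4 Embeddings That Keep Only the Nearest Distances

For the weak version, Theorem 9 of [10] gives $k=\Omega(\log n)$ with three neighbors and a fixed small $\varepsilon$. This result is independent of the rank bound. The argument below is that of [10], with coefficients that make the third neighbor unnecessary.

**Theorem 7** *For every $n\ge3$ there are points $0=x_0,x_1,\dots,x_n\in\mathbb R^n$, with all distances different, for which the following holds. If $y_0,\dots,y_n\in\mathbb R^k$ reproduce the distance from each point to its two nearest neighbors up to a factor $1.01$, then $k\ge(\log n)/13$.*

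*Proof* Let $h\ge2$ be the largest integer with $h(h+1)/2\le n$, so that $n<h^3$. Take an orthonormal basis of $\mathbb R^n$ containing vectors $e_1,\dots,e_h$ and $e_{ij}$, $1\le i<j\le h$. Replace each $e_{ij}$ by $z_{ij}=2e_i+e_j+3e_{ij}$, and add the origin.

The squared distance from $z_{ij}$ is $11$ to $e_i$, is $13$ to $e_j$, and is at least $14$ to every other point. A small generic perturbation of the nonzero points makes all distances different, and leaves $e_i,e_j$ as the two nearest neighbors of $z_{ij}$.

Let $y_1,\dots,y_h$ be the images of $e_1,\dots,e_h$. We have $\sqrt{13}/1.01-1.01\sqrt{11}>1/5$ and $1.01(\sqrt{13}+\sqrt{11})<7$. So, for a small enough perturbation, the triangle inequality through the image of $z_{ij}$ gives $1/5<\|y_i-y_j\|<7$. The $h$ balls of radius $0.1$ about these points are disjoint and lie in a ball of radius $7.1$. Comparing volumes gives $h\le71^k$, so $\log n<3k\log71<13k$. $\square$

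One neighbor would not suffice. When all distances are different, the nearest neighbor graph is a forest, and its edge lengths can be realized on a line.

## 5 An Application to Codes

Theorem 2 gives the coding bounds of [10, Sect. 6.1], which are stated there for $\delta\ge d^{-1/3}$.

**Claim 8** *Let $d^{-1/2}\le\delta\le1/2$. A set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\delta$ has at most $\exp(40\,d\,\delta^2\log(1/\delta))$ elements. The same bound holds for a subset of $\{\pm1\}^d$ with minimum Hamming distance at least $(1-\delta)d/2$.*

*Proof* Let $n$ be the size of the set. If $n<\delta^{-3}$, the bound follows from $d\delta^2\ge1$. Otherwise Theorem 2 applies. For a binary code, first divide the code words by $\sqrt d$. $\square$
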